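# A SHORT PROOF OF THE GENERALIZATION BOUND FOR cGANs WITH VICINAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conditional GAN trained with **Vicinal Estimation (VE)** and early stopping has been claimed to attain a Wasserstein-2 error rate whose exponent is independent of the output dimension. We give a short proof of this bound from one scalar inequality, one variance computation and Kantorovich duality. The original statement needs a correction, because it is false as printed. We prove it for the same estimator, with the same stopping time and rate, whenever a Poincaré constant of the target and a label coverage constant are finite. Counterexamples show that neither constant can be omitted. In Wasserstein-1 distance the Poincaré constant is not needed.

## 1 INTRODUCTION

A **conditional Generative Adversarial Network (cGAN)** learns a distribution of images for each label. This is difficult because empirical measures converge slowly in high dimension, and because a continuous label is almost never observed twice. Two works address these difficulties for a discriminator built from ReLU features:

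- Yang & E (2021) study the model without labels. They split its error into a training error and a generalization gap, and state the rate $N^{-1/6}$ for $N$ samples under early stopping.

- The manuscript *Improved Generalization of cGAN Using Vicinal Estimation*, cited below as [VE], pools nearby labels through a density $\tilde q$ and follows the same route. Its main result, Theorem 5, bounds the average conditional $W_2$ error by
$$\mathcal O\big(\|\tilde q\|_\infty^{1/3}N^{-1/6}\big)+(L_r+L_g)D\|\tilde q\|_\infty^{-1/d_x}.\tag{1}$$

The argument in [VE] compares the empirical trajectory with a population trajectory through a differential inequality and an imported Rademacher complexity bound. It then controls the population trajectory by a Lyapunov argument for a further gradient flow in parameter space.

In this work we use only the empirical trajectory. Its equation is linear, so we solve it. The inequality $\lambda e^{-2s\lambda}\le 1/(4s)$ then bounds both the bias and the effect of noise, and the noise is a weighted sample mean in a Hilbert space.

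**We do not prove (1) under the printed hypotheses alone, because that statement is false** (Proposition 1). Two steps of [VE] fail:

- Its Lemma 2 bounds $W_2$ by a fixed multiple of the $L^2$ distance, which is impossible for general densities.
- Its equation (42) omits the label density and the normalizing denominator from the weights of the empirical VE.

We repair these steps with two constants, $C_P$ and $\kappa$, which enter only the $\mathcal O(\cdot)$ in (1). No result of [VE] or of Yang & E is assumed.

Section 2 credits earlier work, and sections 3 and 4 describe the model. Section 5 gives the bound, section 6 gives the counterexamples, and section 7 concludes. Appendix A contains the whole proof of the bound. Appendix B serves only to justify the correction.

## 2 RELATED WORKS

**Generalization with vicinal labels:** Vicinal losses for continuous labels were developed by Ding et al. (2023). The unconditional theory behind [VE] is surveyed by Yang (2022). A journal article on VE has also appeared (Jang et al., 2026). We have seen only its abstract, so our comparisons and corrections refer to [VE].

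**Early stopping and kernel means:** Treating early stopping as a spectral filter is classical (Engl et al., 1996; Yao et al., 2007). Germain (2026) applies such filters to a different conditional density estimator. Controlling a kernel mean by bounded differences is also standard (Gretton et al., 2012). We handle the random denominator as in self-normalized importance sampling (Agapiou et al., 2017).

**Wasserstein distance and norms of densities:** Peyre (2018) proves $W_2(\mu,\nu)\le2\|\mu-\nu\|_{\dot H^{-1}(\mu)}$, and Liu (2020) studies related consequences of the Poincaré inequality. Our Lemma 4 adapts Peyre's inequality to unnormalized densities, using standard properties of the optimal potential. Niles-Weed & Berthet (2022) show that estimation in $W_2$ is harder without a lower bound on the density, and our counterexamples use the same mechanism. We claim none of these tools as new. Our contribution is the resulting short proof and the correction of the statement.

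## 3 PROBLEM SETUP

We observe i.i.d. pairs $(x_i,y_i)_{i=1}^N$ from a density $p_r(x)p_r(y|x)$. Labels lie in $\mathcal X\subset\mathbb R^{d_x}$ and images lie in $\mathcal Y\subset[0,1]^d$, where $d=d_y$. We write $\|\cdot\|_2$ for the norm of $L^2(\mathcal Y)$. All families indexed by labels are assumed measurable.

Let $\sigma$ be the ReLU function and let $(w,b)$ be uniform on $\{\|w\|_1+|b|\le1\}$. The discriminator space $\mathcal H$ is the reproducing kernel Hilbert space on $\mathcal Y$ with kernel
$$k(y,z)=\mathbb E[\sigma(w\cdot y+b)\,\sigma(w\cdot z+b)].$$
Put $k_y=k(y,\cdot)$ and $k*\mu=\int k_y\,d\mu(y)$. Every feature takes values in $[0,1]$, so
$$\|k_y\|_{\mathcal H}\le1,\qquad \|k_y-k_z\|_{\mathcal H}\le1.\tag{2}$$
For $f\in L^2(\mathcal Y)$ let $Kf=k*f$. The reproducing property gives, for $g\in\mathcal H$,
$$\langle Kf,g\rangle_{\mathcal H}=\langle f,g\rangle_2,\qquad \|g\|_2\le\|g\|_\infty\le\|g\|_{\mathcal H}.\tag{3}$$
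In particular, $K$ is self-adjoint on $\mathcal H$ with spectrum in $[0,1]$.

## 4 VICINAL ESTIMATION

We recall the construction of [VE]. A label $x$ is replaced by an **auxiliary label** $x'$ with density $q_x$. The **inverse auxiliary distribution** $\tilde q_{x'}(x)\propto p_r(x)q_x(x')$ is the density of $x$ given $x'$. The vicinal estimates of a conditional law $p$ and of the data are
$$\tilde p(\cdot|x')=\int p(\cdot|x)\,\tilde q_{x'}(x)\,dx,\qquad \tilde p_{X,Y}(\cdot|x')=\frac{\sum_i q_{x_i}(x')\,\delta_{y_i}}{\sum_i q_{x_i}(x')}.$$
When the denominator vanishes, any probability measure on $\mathcal Y$ may be used.

Let $m(x')\in\mathcal X$ be the mean of $\tilde q_{x'}$, and put
$$d_{\tilde q}(x')^2=\int\|x-m(x')\|^2\tilde q_{x'}(x)\,dx,\qquad Q=\|\tilde q\|_\infty .$$
A conditional law is **$L$-label Lipschitz** if $x\mapsto p(\cdot|x)$ is $L$-Lipschitz in $W_2$. The following is Lemma 1 of [VE], which we reprove.

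**Lemma 1.** *If $p$ is $L$-label Lipschitz, then $W_2\big(\tilde p(\cdot|x'),p(\cdot|m(x'))\big)\le L\,d_{\tilde q}(x')$.*

Errors are averaged over an arbitrary fixed law $\rho$ of $x'$. To measure how well the data cover the labels that $\rho$ tests, we define the **coverage constant** $\kappa$ by
$$M(x')=\sup_{x:\,p_r(x)>0}\frac{\tilde q_{x'}(x)}{p_r(x)},\qquad \kappa=\mathbb E_\rho\big[(M/Q)^{2/3}\big].$$
For $\delta\in(0,1)$ we keep the constant $A=4\sqrt{2\log 2d}+\sqrt{2\log(2/\delta)}$ of [VE]. The sample enters our analysis only through
$$\xi(x')=k*\big(\tilde p_{X,Y}(\cdot|x')-\tilde p_r(\cdot|x')\big)\in\mathcal H .$$

**Lemma 2.** *We have $\mathbb E\|\xi(x')\|_{\mathcal H}\le2\sqrt{M(x')/N}$. Moreover, with probability at least $1-\delta$,*
$$\mathbb E_\rho\|\xi\|_{\mathcal H}\le\eta:=\mathbb E_\rho\min\{1,AM/\sqrt N\}.$$

### 4.1 THE TRAINING FLOW

In [VE], training against the optimal penalized discriminator is modeled by
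$$\frac{d}{dt}\hat{\mathcal G}^t(x')=k*\big(\tilde p_{X,Y}(\cdot|x')-\hat{\mathcal G}^t(x')\big),\qquad \hat{\mathcal G}^0(x')=\mathcal G^0(x')\in L^2(\mathcal Y).\tag{4}$$
Let $\Pi f=f/\int f$. We call a conditional law $p_g$ **trained until time $t$** if $\tilde p_g(\cdot|x')=\Pi\hat{\mathcal G}^t(x')$. This is the hypothesis that [VE] places on the generator, and it includes that the right side is a probability density. Put
$$B=\mathbb E_\rho\|\mathcal G^0(x')-\tilde p_r(\cdot|x')\|_{\mathcal H},\qquad \varepsilon=\frac{AQ}{\sqrt N},\qquad t^*=\Big(\frac{B}{2\varepsilon}\Big)^{2/3}.$$
Then $t^*$ is the stopping time (31) of [VE]. We assume $0<B<\infty$. If $B=0$ the initialization is already exact, and if $B=\infty$ the stopping time is undefined.

## 5 ANALYSIS ON GENERALIZATION ERROR

For each $x'$, the error $u_t=\hat{\mathcal G}^t(x')-\tilde p_r(\cdot|x')$ solves $\dot u_t=\xi-Ku_t$. One deterministic estimate controls it.

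**Lemma 3.** *For every $t>0$,*
$$\|u_t\|_2\le\frac{\|u_0\|_{\mathcal H}}{2\sqrt t}+\min\{t,\sqrt t\}\,\|\xi\|_{\mathcal H}.$$

On the event of Lemma 2 we therefore have, for all $t>0$ simultaneously,
$$\mathbb E_\rho\|u_t\|_2\le\frac{B}{2\sqrt t}+\min\{t,\sqrt t\}\,\eta.\tag{5}$$

It remains to pass to Wasserstein distance. We say that a density $p$ on $\mathcal Y$ has **Poincaré constant** $C_P<\infty$ if
$$\|\psi\|_2^2\le C_P^2\int\|\nabla\psi\|^2p\quad\text{for all locally Lipschitz }\psi:\mathbb R^d\to\mathbb R\text{ with }\int\psi p=0.\tag{6}$$

**Lemma 4.** *Let $p,u\in L^2(\mathcal Y)$, and suppose that $p$ and $g=\Pi(p+u)$ are probability densities. Then*
$$W_1(g,p)\le\sqrt d\,\|u\|_2,\qquad W_2(g,p)^2\le d\,\|u\|_2 .$$
*If $p$ satisfies (6), then also $W_2(g,p)\le(2C_P+\sqrt d)\|u\|_2$.*

For $j=1,2$, define the generalization error
$$\mathcal E_j=\mathbb E_{x'\sim\rho}\,W_j\big(p_g(\cdot|m(x')),\,p_r(\cdot|m(x'))\big).$$

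**Theorem 1 (Generalization Bound on $p_g$).** *Suppose that $p_r$ is $L_r$-label Lipschitz and that $d_{\tilde q}\le DQ^{-1/d_x}$. Put*
$$\Gamma=\Big[(B/2)^{2/3}+\kappa\,(B/2)^{1/3}\Big]A^{1/3}\,Q^{1/3}N^{-1/6},\qquad \Lambda=(L_r+L_g)DQ^{-1/d_x}.$$
*With probability at least $1-\delta$, every $L_g$-label Lipschitz $p_g$ trained until time $t^*$ satisfies the following.*

*(a) If $\tilde p_r(\cdot|x')$ has Poincaré constant $C_P$ for $\rho$-almost every $x'$, then*
$$\mathcal E_2\le(2C_P+\sqrt d)\,\Gamma+\Lambda .$$

*(b) Without that assumption, $\mathcal E_1\le\sqrt d\,\Gamma+\Lambda$ and $\mathcal E_2\le\sqrt{d\,\Gamma}+\Lambda$.*

Part (a) is the bound (1) with an explicit constant. In the next two statements, $d$ and $\delta$ are fixed and $B,\kappa,D,L_r,L_g$ stay bounded as $N$ grows. The conclusions hold with probability at least $1-\delta$.

**Corollary 1 (The Rate of [VE]).** *For $Q\asymp N^{d_x/(6+2d_x)}$ we have $\mathcal E_1=\mathcal O(N^{-1/(6+2d_x)})$. If $C_P$ stays bounded, the same holds for $\mathcal E_2$.*

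The noise term in Lemma 3 grows like $\sqrt t$, whereas that of [VE] grows like $t$. Stopping later therefore improves the rate.

**Corollary 2 (Later Stopping).** *Let $p_g$ be trained until time $\sqrt{N/Q}$. For $Q\asymp N^{d_x/(8+d_x)}$ we have $\mathcal E_2=\mathcal O(N^{-1/(8+d_x)})$, without assuming (6). If $C_P$ stays bounded, then $Q\asymp N^{d_x/(4+d_x)}$ gives $\mathcal E_2=\mathcal O(N^{-1/(4+d_x)})$.*

For $d_x\ge2$, later stopping thus attains at least the $W_2$ rate announced in [VE] with no Poincaré assumption. We close the section with comments on the constants.

- **Coverage.** If $p_r(x)\ge c$ on $\mathcal X$, then $\kappa\le c^{-2/3}$ for every $\rho$ and $\tilde q$. The Gaussian labels used in the experiment of [VE] are also covered. For $p_r(x)=\rho=\mathcal N(0,1)$ and $\tilde q_{x'}=\mathcal N(x',s^2)$, we have $M/Q=\sqrt{2\pi}\exp\big(x'^2/(2-2s^2)\big)$. Hence $\kappa$ is bounded uniformly over $s\le1/2$.

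- **The Poincaré constant.** If $\mathcal Y=[0,1]^d$ and $0<c_1\le p_r(y|x)\le c_2$, one can take $C_P=\pi^{-1}\sqrt{c_2/c_1}$. Indeed, each mixture $p=\tilde p_r(\cdot|x')$ obeys the same bounds. Let $\int\psi p=0$ and $\psi_0=\psi-\int\psi$. Then $\int\psi=-\int\psi_0(p-1)$, so $\|\psi\|_2^2\le\|p\|_2^2\|\psi_0\|_2^2\le c_2\|\psi_0\|_2^2$. Expansion in cosines gives $\pi^2\|\psi_0\|_2^2\le\|\nabla\psi\|_2^2\le c_1^{-1}\int\|\nabla\psi\|^2p$.

- **The explicit bounds of [VE].** For uniform labels on a set of unit volume, $M\le Q$ and $\eta\le\varepsilon$. The right side of (5) is then at most $B/(2\sqrt t)+\varepsilon t$, which equals $2^{1/3}B^{2/3}\varepsilon^{1/3}$ at $t^*$. In this case Theorem 4 and Corollary 1 of [VE] hold in $W_1$ with their printed constants. They hold in $W_2$ with the leading $\sqrt d$ replaced by $2C_P+\sqrt d$.

- **The projection.** Yang & E take $g$ to be the probability density nearest to $p+u$ in $L^2$. Then $\|g-p\|_2\le\|u\|_2$, so Lemma 4 applied to $g-p$ gives all our bounds for that choice too.

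## 6 COUNTEREXAMPLES

The first example is a single problem, independent of $N$, that meets the printed hypotheses of Theorem 5 of [VE].

**Proposition 1.** *Let $\mathcal X=[0,1]$, $p_r(x)\equiv1$ and $q_x\equiv1$ on $[0,1]$, so that $Q=\kappa=1$. There are a compact set $\mathcal Y\subset[0,1]^5$ and an initial probability density $\mathcal G^0$ such that, for the uniform target on $\mathcal Y$ and any fixed $\delta$:*

1. *$B=1/4$, and $\hat{\mathcal G}^{t^*}$ is positive with probability tending to one.*
2. *The law $p_g(\cdot|x)=\Pi\hat{\mathcal G}^{t^*}$ satisfies $N^{1/6}\mathcal E_2\to\infty$ in probability along a subsequence.*

Neither conditional law depends on the label, so $L_r$ and $L_g$ can be arbitrarily small. Thus (1) fails even if its hidden constant may depend on the target and the initialization.

The set in Proposition 1 is disconnected. The next result shows that the two constants cannot be omitted even when $\mathcal Y$ is an interval, whichever estimator is used.

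**Proposition 2.** *Let $\mathcal Y=[0,1]$, $Q=1$ and $N\ge1$. Each case below is realized by two targets that share $\mathcal G^0$, $B$, $q$, $\rho$ and the label density, with $D\le1$ and $L_r$ arbitrarily small. For one of the two, any given estimator has the stated error with probability greater than $1/4$.*

*(i) Labels are uniform, $B=\mathcal O(1/N)$, and $\mathcal E_2\ge\frac{1}{64}N^{-1/2}$.*

*(ii) $B$ is an absolute constant, $C_P\le1$, and $\mathcal E_2\ge1/12$.*

Corollary 1 of [VE], which supplies the constant in (1), would give $\mathcal O(N^{-5/6})$ in case (i) and $\mathcal O(N^{-1/6})$ in case (ii).

## 7 CONCLUSIONS AND FUTURE WORKS

Solving the training flow directly reduces the generalization bound for VE to a spectral estimate and a variance computation. The printed statement omits a dependence on label coverage and on the geometry of the target. With these restored, its rate is valid, and later stopping improves it.

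Two limitations remain. As in [VE], the existence of a label Lipschitz generator realizing the flow is assumed. Also, only the exponents are free of $d$, since $B$ and $C_P$ may grow with it. We leave open the best $W_2$ rate without (6), in particular for $d_x=1$.

## REFERENCES

[VE] Anonymous. Improved generalization of cGAN using vicinal estimation. Manuscript under double-blind review.

S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: Intrinsic dimension and computational cost. *Statistical Science*, 32(3), 2017.

X. Ding, Y. Wang, Z. Xu, W. J. Welch, and Z. J. Wang. Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms. *IEEE TPAMI*, 45(7), 2023.

H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, 1996.

G. Germain. The general regularisation scheme applied to conditional density estimation. arXiv:2605.09717, 2026.

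A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.

Jang et al. VE-cGAN: Improved generalization analysis of conditional generative adversarial networks using vicinal estimation. *Machine Learning*, 2026.

Y. Liu. The Poincaré inequality and quadratic transportation-variance inequalities. *Electronic Journal of Probability*, 25, 2020. arXiv:1902.04196.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Annals of Statistics*, 50(3), 2022. arXiv:1902.01778.

R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance, 2018. arXiv:1104.4631.

C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

H. Yang. A mathematical framework for learning probability distributions. arXiv:2212.11481, 2022.

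H. Yang and W. E. Generalization error of GAN from the discriminator's perspective. arXiv:2107.03633, 2021.

Y. Yao, L. Rosasco, and A. Caponnetto. On early stopping in gradient descent learning. *Constructive Approximation*, 26, 2007.

## A PROOFS OF THE BOUNDS

Besides the spectral theorem and the almost everywhere differentiability of Lipschitz functions, we use two textbook results.

**Bounded differences** (McDiarmid, 1989). Let $Z$ be a function of $N$ independent variables that changes by at most $c$ when any one of them is replaced. Then $Z\le\mathbb EZ+c\sqrt{N\log(1/\delta)/2}$ with probability at least $1-\delta$.

**Kantorovich duality** (Villani, 2009, Theorem 5.10). For probability measures $p,g$ on the cube, $W_2(g,p)^2$ is the maximum of $\int\varphi\,dg-\int\psi\,dp$ over continuous pairs with $\varphi(z)-\psi(y)\le\|y-z\|^2$. A maximizing pair attains equality almost surely under an optimal coupling. One may take $\psi(y)=\max_z\{\varphi(z)-\|y-z\|^2\}$, which is locally Lipschitz on $\mathbb R^d$.

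### A.1 Proof of Lemma 1

By duality, $W_2(\cdot,\nu)^2$ is a supremum of affine functionals. Hence
$$W_2\big(\tilde p(\cdot|x'),p(\cdot|m(x'))\big)^2\le\int W_2\big(p(\cdot|x),p(\cdot|m(x'))\big)^2\tilde q_{x'}(x)\,dx\le L^2d_{\tilde q}(x')^2.\qquad\square$$

### A.2 Proof of Lemma 2

Fix $x'$. Put $\mu=k*\tilde p_r(\cdot|x')$, $\omega_i=\tilde q_{x'}(x_i)/p_r(x_i)\in[0,M]$, and
$$S=\frac1N\sum_i\omega_i,\qquad T=\frac1N\sum_i\omega_i(k_{y_i}-\mu).$$
Then $T=S\xi$, and (2) gives $\|\xi\|_{\mathcal H}\le1$. Writing $\xi=T+(1-S)\xi$, we get
$$\|\xi\|_{\mathcal H}\le\|T\|_{\mathcal H}+|S-1|.$$
Both $T$ and $S-1$ are averages of $N$ independent centered variables with second moment at most $\mathbb E\omega_1^2\le M\,\mathbb E\omega_1=M$. Each term on the right therefore has mean at most $\sqrt{M/N}$. This is the first claim.

Now let $U=\{x':AM\le\sqrt N\}$, and put
$$\bar M=\mathbb E_\rho[\mathbf 1_UM],\qquad Z=\mathbb E_\rho\big[\mathbf 1_U(\|T\|_{\mathcal H}+|S-1|)\big].$$
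Since $M\ge1$, we have $\mathbb EZ\le2\bar M/\sqrt N$. For $M\ge\omega\ge\omega'\ge0$, the vector
$$\omega(k_y-\mu)-\omega'(k_z-\mu)=\omega'(k_y-k_z)+(\omega-\omega')(k_y-\mu)$$
has norm at most $M$ by (2). Replacing one sample thus moves each of $T$ and $S$ by at most $M/N$, and moves $Z$ by at most $2\bar M/N$. By bounded differences, with probability at least $1-\delta$,
$$Z\le\big(2+\sqrt{2\log(1/\delta)}\big)\bar M/\sqrt N\le A\bar M/\sqrt N .$$
On this event, $\mathbb E_\rho\|\xi\|_{\mathcal H}\le Z+\rho(U^c)\le\eta$. $\square$

### A.3 Proof of Lemma 3

For $\lambda\in[0,1]$ we have $\lambda e^{-2s\lambda}\le\min\{1,1/(4s)\}$. By (3) and the spectral theorem, every $f\in\mathcal H$ satisfies
$$\|e^{-sK}f\|_2^2=\langle f,Ke^{-2sK}f\rangle_{\mathcal H}\le\min\{1,1/(4s)\}\,\|f\|_{\mathcal H}^2 .$$
Apply this to both terms of
$$u_t=e^{-tK}u_0+\int_0^te^{-sK}\xi\,ds,\tag{7}$$
and use $\int_0^t\min\{1,1/(2\sqrt s)\}\,ds\le\min\{t,\sqrt t\}$. $\square$

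### A.4 Proof of Lemma 4

Put $a=1+\int u$, so that $ag=p+u$ and $|1-a|\le\|u\|_1\le\|u\|_2$. From $g-p=u+(1-a)g$ we get $\frac12\|g-p\|_1\le\|u\|_2$. Leave the common mass $\min\{g,p\}$ in place. The remaining mass is at most $\|u\|_2$ and travels at most $\sqrt d$, which gives the first two bounds.

For the third, let $W=W_2(g,p)$. Take a maximizing pair $(\varphi,\psi)$ as above, shifted by a common constant so that $\int\psi p=0$. For almost every optimally coupled $(y,z)$, the point $y$ minimizes $\psi+\|\cdot-z\|^2$ over $\mathbb R^d$. Since $p$ is a density, $\psi$ is almost surely differentiable at $y$. Hence $\nabla\psi(y)=2(z-y)$ and $\int\|\nabla\psi\|^2p=4W^2$.

If $a>0$, then $\varphi\le\psi$ and (6) give
$$aW^2=a\int\varphi g\le a\int\psi g=\int\psi u\le2C_PW\|u\|_2 .$$
So $aW\le2C_P\|u\|_2$, which is also trivially true if $a<0$. Adding $(1-a)W\le\sqrt d\,\|u\|_2$ finishes the proof. $\square$

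### A.5 Proof of Theorem 1 and the Corollaries

Since $\min\{1,v\}\le v^{2/3}$ for $v\ge0$, we have $\eta\le\kappa\varepsilon^{2/3}$. Substituting $\sqrt{t^*}=(B/2)^{1/3}\varepsilon^{-1/3}$ in (5) gives
$$\mathbb E_\rho\|u_{t^*}\|_2\le\big[(B/2)^{2/3}+\kappa(B/2)^{1/3}\big]\varepsilon^{1/3}=\Gamma .$$
Lemma 1 for $p_r$ and $p_g$, the triangle inequality and $W_1\le W_2$ give
$$\mathcal E_j\le\mathbb E_\rho W_j\big(\tilde p_g(\cdot|x'),\tilde p_r(\cdot|x')\big)+\Lambda .$$
Lemma 4 now yields all three bounds, with Jensen's inequality for the last one. This proves Theorem 1, and Corollary 1 follows by substitution.

For Corollary 2, the first part of Lemma 2 and the inequalities of Markov and Jensen give $\mathbb E_\rho\|\xi\|_{\mathcal H}\le2\delta^{-1}\kappa^{3/4}\sqrt{Q/N}$ with probability at least $1-\delta$. By Lemma 3 at $t=\sqrt{N/Q}$, the argument above applies with $\Gamma$ replaced by
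$$\big(B/2+2\delta^{-1}\kappa^{3/4}\big)(Q/N)^{1/4}.$$
Substituting the two values of $Q$ gives the two rates. $\square$

## B DETAILS OF THE COUNTEREXAMPLES

### B.1 Proof of Proposition 1

**The domain.** For $j\ge1$ put $h_j=3^{-j}/(2\cdot100^j)$. Divide $[2\cdot3^{-j},3\cdot3^{-j}]^5$ into a grid of closed cubes of side $h_j$, and keep those whose five indices are all even. We call these $n_j=100^{5j}$ cubes the islands of level $j$.

Let $\mathcal Y$ consist of all islands and the origin, and let $p=1/|\mathcal Y|\ge1$ be the uniform density. Each island of level $j$ is at distance at least $h_j$ from the rest of $\mathcal Y$. Also $h_j^2\sqrt{n_j}=\frac14(10/9)^j\to\infty$.

**Test functions.** Pair up the islands of level $j$. Let $\psi_j$ equal $\pm h_j^2/2$ on them, with opposite signs within each pair, and vanish elsewhere. Then $\int\psi_j=0$ and $|\psi_j(y)-\psi_j(z)|\le\|y-z\|^2$ on $\mathcal Y$. Every density $g$ on $\mathcal Y$ therefore satisfies
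$$W_2(g,p)^2\ge\sup_j|\langle\psi_j,g\rangle_2|.\tag{8}$$
With independent uniform signs for the pairs, (2) gives $\mathbb E\|K\psi_j\|_{\mathcal H}^2\le n_jh_j^{14}/4$. Fix signs that achieve this bound. Since $\|\psi_j\|_2^2=n_jh_j^9/4$,
$$\|\psi_j\|_2^2\ge\tfrac12h_j^2\sqrt{n_j}\,\|K\psi_j\|_{\mathcal H}.\tag{9}$$

**A slowly decaying initial error.** On $L^2(\mathcal Y)$ the operator $K$ is compact, self-adjoint and nonnegative. It is also injective. Indeed, $K\psi=0$ implies $\int\sigma(w\cdot y+b)\psi(y)\,dy=0$ for all $(w,b)$, by continuity and homogeneity. Two distributional derivatives in $b$ show that every one-dimensional projection of $\psi(y)\,dy$ vanishes. Its Fourier transform then vanishes, so $\psi=0$.

Suppose that $t\|e^{-tK}K\psi_j\|_{\mathcal H}\le C$ for all $j$ and $t$. Injectivity gives $\|e^{-tK}\psi_j\|_2\to0$ as $t\to\infty$. Integrating the derivative of $\|e^{-tK}\psi_j\|_2^2$ and using (3), we obtain
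$$\|\psi_j\|_2^2=2\int_0^\infty\|e^{-tK}K\psi_j\|_{\mathcal H}^2\,dt\le2\int_0^\infty\min\Big\{\|K\psi_j\|_{\mathcal H}^2,\frac{C^2}{t^2}\Big\}dt=4C\|K\psi_j\|_{\mathcal H}.$$
This contradicts (9) for large $j$. By the uniform boundedness principle and (3), there is thus an $f\in\mathcal H$ such that $tF(t)$ is unbounded, where
$$F(t)=\sup_j|\langle\psi_j,e^{-tK}f\rangle_2| .$$
Since $F$ is bounded, $\limsup_{t\to\infty}tF(t)=\infty$.

The eigenfunctions of $K$ lie in $\mathcal H$, have positive eigenvalues and form a basis of $L^2(\mathcal Y)$. At least one has nonzero integral. Subtracting a multiple of it from $f$ changes $F$ by an exponentially decaying amount, so we may assume $\int f=0$. Rescale so that $\|f\|_{\mathcal H}=1/4$. By (3), $\mathcal G^0=p+f$ is a probability density, and $B=1/4$.

The stopping times are $t_N=(8A)^{-2/3}N^{1/3}$, and $t_{N+1}-t_N\to0$. From $\|Ke^{-tK}\|\le1/t$ we get $|F(t)-F(s)|\le(t-s)/s$ for $t\ge s>0$. Hence $t_NF(t_N)\to\infty$ along a subsequence.

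**Sampling noise.** By (7), $u_{t_N}=e^{-t_NK}f+v_N$ with $v_N=\int_0^{t_N}e^{-sK}\xi\,ds$. Lemma 2 gives $\|\xi\|_{\mathcal H}=\mathcal O_{\mathbb P}(t_N^{-3/2})$. By (3) and Lemma 3,
$$\|v_N\|_\infty\le t_N\|\xi\|_{\mathcal H}=o_{\mathbb P}(1),\qquad \|v_N\|_2\le\sqrt{t_N}\,\|\xi\|_{\mathcal H}=\mathcal O_{\mathbb P}(1/t_N).$$
With probability tending to one, $\|u_{t_N}\|_\infty\le1/2$, so $\hat{\mathcal G}^{t_N}$ is positive and has integral at most $2$. On this event (8) gives
$$t_N\,W_2(\Pi\hat{\mathcal G}^{t_N},p)^2\ge\tfrac12\,t_N\big(F(t_N)-\|v_N\|_2\big).$$
The right side tends to infinity in probability along the subsequence. $\square$

### B.2 Proof of Proposition 2

We use Le Cam's two-point argument. Put $\theta=1/(4N)$. If two joint laws are within $\theta$ in total variation, their samples are within $1/4$. Two events that have probability at least $3/4$ under the respective laws must then intersect. So if the tested conditional laws are at distance at least $2r$, no estimator has error below $r$ with probability at least $3/4$ under both.

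Let $\ell(y)=2y-1$. It belongs to $\mathcal H$, because by symmetry $\mathbb E[w\,\sigma(wy+b)]$ and $\mathbb E[b\,\sigma(wy+b)]$ are positive multiples of $y$ and $1$.

**(i)** Take labels and $q$ as in Proposition 1, and put
$$\mathcal G^0=\theta+2(1-\theta)\mathbf 1_{[0,1/4]\cup[3/4,1]},\qquad p_\pm=\mathcal G^0\pm\theta\ell .$$
Both targets have $B=\theta\|\ell\|_{\mathcal H}$, and their total variation distance is $\theta/2$. Moreover,
$$p_-([0,1/4])-p_+([0,1/2])=3\theta/16 .$$
Every coupling moves at least this much mass by at least $1/4$. Hence $W_2(p_+,p_-)\ge\sqrt{3\theta}/16\ge N^{-1/2}/32$. Since $\|p_+-p_-\|_2\le2\theta$, this pair also refutes Lemma 2 of [VE] for large $N$.

**(ii)** For $R>1$, let the label density be $1-\theta$ on $[0,1]$ and $\theta$ on $[R,R+1]$. Let $q_x$ be uniform on the interval containing $x$, and let $\rho$ be uniform on the second interval. Take $\mathcal G^0=1$. The two targets equal $1$ on the first interval and $1\pm\ell/2$ on the second.

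Then $Q=1$, $B=\|\ell\|_{\mathcal H}/2$, and one can take $C_P=\sqrt3/\pi$. The joint laws are within $\theta$ in total variation. On the second interval the conditional means differ by $1/6$, so the $W_2$ distance is at least $1/6$. Finally, any conditional law that is constant on each interval is $1/(R-1)$-label Lipschitz, and $R$ may be arbitrarily large. $\square$
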